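# Equilibria in Single-Source Dynamic Selfish Routing with Many Release Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Anshelevich and Ukkusuri showed that non-atomic selfish flow with history-dependent FIFO delays has an efficiently computable Nash equilibrium, provided that all flow leaves one source, at one instant, for one sink. We extend their theorem to any finite number of release times and any number of sinks, still with one source. Unless FIFO is strict, we break ties on a link by release order; without a tie rule an equilibrium can fail to exist.

For continuous FIFO delays that are nondecreasing in the load, an equilibrium always exists. Suppose also that a batch of flow cannot leave a link earlier by entering it later, as in the usual queueing models. Then an exact equilibrium can be computed in polynomial time for piecewise linear delays. For Lipschitz delays given by an oracle, the equilibrium conditions can be solved to within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. Without the extra condition, finding an equilibrium is PPAD-hard, even with one source, one sink and two release times.

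## 1 Introduction

In classical selfish routing, the delay of a link depends on all the traffic that ever uses it [16]. On a road or in a communication network, a user meets only the traffic that is ahead of it when it reaches the link. Anshelevich and Ukkusuri [1] gave a general model of this situation. Flow moves in batches, and the delay of a batch depends on its size and on the whole history of the link.

Their main theorem (Theorem 3.1 of [1]) says that under FIFO an equilibrium exists and can be computed efficiently, if there is one source, one sink and one release time. They regard the last restriction as essential. Several release times are viewed there as a form of the multi-source problem, for which they show that equilibria need not exist.

This restriction removes most of the dynamics. With one release, no flow in their equilibrium ever meets earlier flow, so the equilibrium is a static one and solves a convex program. With a second release, the delay of a link depends on when the new flow reaches it, which depends on how that flow is routed. The convex program no longer applies.

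In this paper we remove the restrictions to one release time and one sink. We also identify a monotonicity condition under which the computation remains polynomial, and show that the problem is PPAD-hard without it.

**Background and Related Work** We review three lines of work, and say what we take from each.

*Fluid queues:* Most later research concerns continuous inflow into linear point queues. Koch and Skutella [13] described equilibria as sequences of phases, each governed by a static "thin flow". Existence was proved by Cominetti, Correa and Larré [5], whose fixed-point argument we adapt in Lemma 3.3. Sering and Skutella [18] treated several terminals. Thin flows were recently shown to be computable in strongly polynomial time [4]. That algorithm uses the specific linear queue law and computes one phase, of which there can be exponentially many [6]. We assume finitely many releases, but allow general nonlinear, history-dependent delays and compute the whole equilibrium.

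*Transportation networks:* Decomposing a single-origin equilibrium by departure time is an idea of Kuwahara and Akamatsu [14], and Hoefer et al. [11] use a similar ordering for atomic players. We use it too. General existence theorems such as [10, 15] are non-constructive. They also need a continuity property that fails when two batches change order, as the two-source examples of [1] show.

*Monotone fixed points:* Routing one release is close to the equilibrium flow problem of Galichon, Samuelson and Vernet [9], and to assignment markets with nonlinear utilities (see Aziz [2]). Two recent preprints [19, 20] compute fixed points of $\ell_1$-contractions and $\ell_1$-nonexpansive maps in polynomial time. Order-preserving maps that conserve mass are $\ell_1$-nonexpansive [7], and our static subproblem (Lemma A.1) is of this kind. We therefore claim no priority for its polynomial solvability. The Appendix gives a direct combinatorial algorithm for it, so our proofs do not depend on these preprints. Our contribution is Theorem 3.1, with Proposition 3.5 and the lower bounds of Section 4. We know of no earlier polynomial algorithm in the model of [1], even for two release times.

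## 2 Model and Our Results

We are given a directed graph $G=(V,E)$ with $n\ge2$ nodes, $m$ edges and no loops. Every node is reachable from the source $s$. There are release times $0\le r_1<\dots<r_K$. At time $r_k$, an amount $b^k_v\ge0$ of non-atomic flow leaves $s$ for each node $v\ne s$. We put $b^k_s=-\sum_{v\ne s}b^k_v$, and let $D\ge1$ bound the size of every release. For $x\in\mathbb R^E$, we write $\partial x$ for the vector of net inflows at the nodes.

A *history* is a finite list $h=((t_1,x_1),\dots,(t_j,x_j))$ of entry times $0\le t_1\le\dots\le t_j$ and amounts $x_i\ge0$. If $x\ge0$ units enter $e$ at time $t\ge t_j$ after history $h$, they leave at time $T_e(t,x\mid h)$. In the notation of [1], this is $t+d_e(x,H_e^t)$. Our standing assumptions are:

- $T_e(t,x\mid h)\ge t$;
- $T_e$ is continuous in $(t,x)$ and nondecreasing in $x$;
- entries of $h$ with amount zero have no effect.

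A *dynamic flow* splits each release among paths and assigns arrival times to the nodes of each path, starting with the release time at $s$. The flow of release $k$ that enters $e$ at time $t$ forms the *batch* $(t,k)$, which may be empty. Batches on $e$ are ordered lexicographically. Each must leave at the time given by $T_e$, with the preceding batches as its history. A single player is infinitesimal: if it belongs to release $k$ and enters $e$ at time $t$, it leaves with batch $(t,k)$, at a time we denote by $\mathrm{out}^k_e(t)$. The flow is a *Nash equilibrium* if no player can reach its sink earlier on another path.

Thus we break ties by release order. In [1], all flow entering an edge at one time *merges* into a single batch. The conventions coincide for $K=1$, and under strict FIFO our equilibria are valid for both.

**Delays obeying FIFO** We always assume
$$T_e\big(t,x\mid h,(t',x')\big)\ \ge\ T_e(t',x'\mid h).\tag{1}$$
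FIFO is *strict* if (1) is strict whenever $t>t'$. Inserting empty batches and applying (1) repeatedly gives, for every dynamic flow,
$$\mathrm{out}^j_e(t')\le \mathrm{out}^k_e(t)\quad\text{whenever }(t',j)\le(t,k)\text{ lexicographically.}\tag{2}$$

The delays are *entry-monotone* if $T_e(t,x\mid h)$ is nondecreasing in $t$ for every $x$ and every history with fewer than $K$ entries. For $K=1$ this is automatic in [1], where $T_e(t,x\mid\emptyset)=t+d_e(x,\emptyset)$. Section 3.1 gives further examples.

**Representing the Delays** In computational statements, the release times and demands are rational. We consider two kinds of delays.

- Delays are *$L$-regular*, for a given integer $L\ge1$, if $T_e(0,0\mid\emptyset)\le L$ and, for each $j<K$, the function $T_e$ is $L$-Lipschitz in $(t_1,x_1,\dots,t_j,x_j,t,x)$ in the $\ell_1$ norm, for amounts up to $2D$. We access them only through queries "is $T_e(t,x\mid h)\le\theta$?" with rational data of polynomial length.
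- Delays are *piecewise linear* if, for each $j<K$, the input contains a circuit for this function, built from rational constants, addition, multiplication by rational constants, max and min.

**Our Results** Theorem 3.1 proves existence under FIFO, and gives polynomial algorithms for entry-monotone delays of both kinds. Proposition 3.5 shows that if $L$-regular, entry-monotone delays grow with the load at rate at least $1/L$, then the equilibrium is unique and we can approximate it to any precision. Section 4 shows that neither entry-monotonicity nor the tie rule can simply be dropped.

## 3 Many Release Times under FIFO

We first describe the task of routing one release. A *one-release problem* consists of a start time $r$, a demand vector $b$ of size at most $D$, and functions $S_e(t,x)$. An *$\varepsilon$-solution* is a triple $(x,\ell,F)$ with the following properties:

- $F\subseteq E$ is acyclic and contains a path from $s$ to every node;
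- $x\ge0$, $\partial x=b$, and $x$ vanishes outside $F$;
- $\ell_s=r$, and $\ell_v\ge r$ for all $v$;
- $\ell_w\le S_e(\ell_v,x_e)+\varepsilon$ for every $e=(v,w)\in E$;
- $\ell_w\ge S_e(\ell_v,x_e)-\varepsilon$ for every $e=(v,w)\in F$.

Acyclicity gives $x_e\le D$.

An *$\varepsilon$-schedule* is a sequence $(x^k,\ell^k,F^k)_{k\le K}$ with $\ell^1\le\dots\le\ell^K$, whose $k$-th term is an $\varepsilon$-solution for $r_k$, $b^k$ and the functions $T_e(\cdot,\cdot\mid h^k_e)$. Here, for $e=(v,w)$,
$$h^k_e=\big((\ell^1_v,x^1_e),\dots,(\ell^{k-1}_v,x^{k-1}_e)\big).$$
A *schedule* is a $0$-schedule. Lemma 3.2 shows that a schedule describes an equilibrium.

**Theorem 3.1** *Consider one source, finitely many release times and any number of sinks. Let the delays satisfy the standing assumptions and FIFO, with ties broken by release order.*

*(a) A schedule, and hence a Nash equilibrium, exists.*

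*(b) If the delays are entry-monotone and $L$-regular, then for $0<\varepsilon\le1$ an $\varepsilon$-schedule can be computed deterministically in time polynomial in the input size, $\log L$ and $\log(1/\varepsilon)$.*

*(c) If the delays are entry-monotone and piecewise linear, an exact Nash equilibrium can be computed deterministically in polynomial time.*

*If $K=1$ or FIFO is strict, the equilibria in (a) and (c) are also equilibria when tied batches merge.*

The proof uses three lemmas.

**Lemma 3.2** *(i) Every schedule defines a Nash equilibrium in which release $k$ sends $x^k_e$ units into $e=(v,w)$ at time $\ell^k_v$.*

*(ii) Under strict FIFO, this is also an equilibrium when tied batches merge.*

*(iii) If every $T_e$ is strictly increasing in $x$ on $[0,D]$, then the edge loads and earliest arrival times of every Nash equilibrium form a schedule.*

PROOF: (i) Decompose each $x^k$ into paths, and let release $k$ reach $v$ at time $\ell^k_v$. Since $\ell^k_v$ is nondecreasing in $k$, the history of its batch on $e$ is $h^k_e$. Thus $\mathrm{out}^k_e(\ell^k_v)\ge\ell^k_w$, with equality if $x^k_e>0$, and we have a dynamic flow.

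A player of release $k$ who enters $e$ at a time $t\ge\ell^k_v$ leaves no earlier than $\ell^k_w$, by (2). By induction along its path, it cannot reach any node $v$ before $\ell^k_v$.

(ii) Under strict FIFO, (2) is strict when $t'<t$. Let $k\ge2$. If $t>\ell^{k-1}_v$, then
$$\mathrm{out}^k_e(t)>\mathrm{out}^{k-1}_e(\ell^{k-1}_v)\ge\ell^{k-1}_w.$$
Since $r_k>r_{k-1}$, a player of release $k$ reaches each node $v$ of any path strictly after $\ell^{k-1}_v$. In particular, two nonempty batches never tie, so merging does not change the flow. A deviating player can tie only with flow of a later release. By (2), leaving with that flow can only delay the player, so both inductions remain valid.

(iii) Let $x^k$ be the edge loads of release $k$, and let $\ell^k_v$ be the earliest time at which one of its players can reach $v$. The functions $\mathrm{out}^k_e$ are nondecreasing and satisfy $\mathrm{out}^k_e(t)\ge t$. Hence cycles never help, and $\ell^k_w\le\mathrm{out}^k_e(\ell^k_v)$, with equality on a shortest-path tree. By (2), $\ell^k\le\ell^{k+1}$.

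If batch $(t,k)$ is nonempty, it leaves strictly later than an empty batch in its place would. So $\mathrm{out}^k_e(t')<\mathrm{out}^k_e(t)$ for all $t'<t$. Now suppose that a positive amount of release $k$ reaches $v$ after $\ell^k_v$. One of its players could reach $v$ at time $\ell^k_v$, follow the rest of its old path, and stay strictly ahead. This contradicts equilibrium.

The batches therefore have entry times $\ell^k_v$ and amounts $x^k_e$. Let $F^k$ be the union of the tree and the support of $x^k$. The labels $\ell^k$ increase weakly along tree edges and strictly along edges with flow, so $F^k$ is acyclic. ■

**Lemma 3.3** *If each $S_e$ is continuous and $S_e(t,x)\ge t$, the one-release problem has a $0$-solution.*

PROOF: Fix $0<\gamma\le1$, and let $\mathcal X=\{x\in[0,D]^E:\partial x=b\}$. For $x\in\mathcal X$, consider the following equations for $\ell\ge r$:
$$\ell_s=r,\qquad \ell_w=\min_{e=(v,w)}S_e(\ell_v,x_e)+\gamma\quad(w\ne s).$$
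Dijkstra's procedure produces a solution, because $S_e(t,x)+\gamma>t$.

The solution is unique. If $\ell\ne\ell'$ are solutions, choose a node $w$ where they differ with $\min\{\ell_w,\ell'_w\}$ smallest, say $\ell_w<\ell'_w$. The edge $(v,w)$ attaining $\ell_w$ has $\ell_v<\ell_w$. Hence $\ell'_v=\ell_v$, which gives the contradiction $\ell'_w\le\ell_w$.

Induction along a tree rooted at $s$ bounds the solution $\ell(x)$ uniformly in $x$ and $\gamma$. Its graph is closed, so it is continuous in $x$.

Put $c_e(x)=S_e(\ell_v(x),x_e)+\gamma-\ell_w(x)\ge0$, and let $\Pi$ be the Euclidean projection onto $\mathcal X$. Brouwer's theorem gives a point with $x=\Pi(x-c(x))$. This means that $x$ minimizes $c(x)\cdot x'$ over $x'\in\mathcal X$.

Let $F=\{e:c_e(x)=0\}$. This set is acyclic and contains an edge into every $w\ne s$. So it carries a flow in $\mathcal X$, the minimum is zero, and $x$ vanishes outside $F$. Thus $(x,\ell(x),F)$ is a $\gamma$-solution. Let $\gamma\to0$ along a sequence on which $F$ is constant and $(x,\ell)$ converges. ■

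**Lemma 3.4** *Suppose that on $[r,\infty)\times[0,2D]$ each $S_e$ is nondecreasing in both arguments, is $L$-Lipschitz, and satisfies $t\le S_e(t,x)\le t+M$. Then for $0<\varepsilon\le1$ an $\varepsilon$-solution can be computed in time polynomial in the input size and $\log(LM/\varepsilon)$.*

PROOF: Choose $\Delta\le\varepsilon/(L(n+1)+2)$, of polynomial length, such that $b/\Delta$ is integral. Extend $S_e$ to $t<r$ by $S_e(t,x)=S_e(r,x)-(r-t)$, and put
$$\sigma_e(p,j)=\big(S_e(r+\Delta p,\Delta j)-r\big)/\Delta .$$
Give each $v\ne s$ the demand $b'_v=b_v/\Delta+1$, balanced by the supply at $s$. Let $U=1+\sum_{v\ne s}b'_v$, so that $U\Delta\le2D$. For integers $p,q$ define
$$X_e(p,q)=\#\{j\in\{1,\dots,U\}:\ \sigma_e(p,j)+2\le q\}.$$
This function can be evaluated by binary search. It is nonincreasing in $p$ and nondecreasing in $q$. It equals $0$ for $q\le p$ and $U$ for $q\ge p+M/\Delta+2$. Lemma A.1 therefore gives, in polynomial time, integer vectors $p$ and $x'$ with $p_s=0$, $\partial x'=b'$ and
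$$X_e(p_v+1,p_w)\le x'_e\le X_e(p_v,p_w+1)\qquad\text{for all }e=(v,w).$$

Let $F$ be the support of $x'$. For $e\in F$, the right inequality gives
$$p_w\ge\sigma_e(p_v,x'_e)+1>p_v.\tag{3}$$
So $F$ is acyclic and $x'_e<U$. Since all demands are positive, $F$ reaches every node from $s$, and $p\ge0$. For every edge, the left inequality now gives
$$p_w<\sigma_e(p_v+1,x'_e+1)+2.\tag{4}$$

Decompose $x'$ into unit paths, and delete one path to each $v\ne s$. This leaves a flow $x''$ with $0\le x'_e-x''_e\le n-1$. Put $x=\Delta x''$ and $\ell=r+\Delta p$. Then $\partial x=b$. By (3), $\ell_w\ge S_e(\ell_v,x_e)$ on $F$. By (4), every edge satisfies
$$\ell_w\le S_e(\ell_v,x_e)+(L(n+1)+2)\Delta\le S_e(\ell_v,x_e)+\varepsilon.\qquad■$$

PROOF OF THEOREM 3.1: We add one release at a time. Put $\ell^0=0$, and suppose that we have an $\varepsilon$-schedule for the first $k-1$ releases, where $\varepsilon\ge0$. For $e=(v,w)$ define
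$$S_e(t,x)=T_e\big(\max\{t,\ell^{k-1}_v\},\,x\mid h^k_e\big).\tag{5}$$
Let $(x^k,\ell,F^k)$ be an $\varepsilon$-solution for $r_k$, $b^k$ and these functions. Put $\ell^k=\max\{\ell,\ell^{k-1}\}$, coordinatewise.

We claim that this extends the $\varepsilon$-schedule, with the same $\varepsilon$. We have $\ell^k_s=r_k$ and $S_e(\ell_v,x^k_e)=T_e(\ell^k_v,x^k_e\mid h^k_e)$. The lower inequalities survive because $\ell^k\ge\ell$. The upper inequalities hold for $\ell_w$, and we must check them for $\ell^{k-1}_w$. This is trivial for $k=1$. For $k\ge2$, FIFO gives
$$\ell^{k-1}_w\le T_e(\ell^{k-1}_v,x^{k-1}_e\mid h^{k-1}_e)+\varepsilon\le T_e(\ell^k_v,x^k_e\mid h^k_e)+\varepsilon .$$
This proves the claim.

(a) Take $\varepsilon=0$ and use Lemma 3.3 at each step. Then apply Lemma 3.2(i).

(b) The functions (5) are monotone and $L$-Lipschitz, but Lemma 3.4 also needs a bound on delays. Comparing with the point where all arguments are zero, we get $T_e(t,x\mid h)\le L+LK(t+2D)$ for all arguments that occur. Put
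$$B_0=r_K,\qquad B_{i+1}=L+LK(B_i+2D)+1,\qquad M=B_n .$$
Then $\log M$ is polynomial. At each step, apply Lemma 3.4 to the capped functions $\min\{S_e(t,x),t+M\}$.

By induction on $k$ and $i$, the upper inequalities give $\ell^k_v\le B_i$ for each node $v$ at distance $i$ from $s$. So $S_e(\ell_v,x^k_e)\le M$ on every edge. The cap is therefore inactive, and we have an $\varepsilon$-solution for (5). We can use the same $\Delta$ for all releases, so all numbers have polynomial length.

(c) From the circuits we can compute a valid $L$ of polynomial length, and answer queries in polynomial time. Compute an $\varepsilon$-schedule by (b). Evaluate the circuit for each $T_e(\ell^k_v,x^k_e\mid h^k_e)$ at this point, and record which input each max or min gate selects. With these selections fixed, every gate is an affine function of $(x^k,\ell^k)_{k\le K}$ with coefficients of polynomial length.

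We round in the usual way (compare [8]). Minimize $\varepsilon'\ge0$ subject to two requirements: the recorded selections remain valid, and the variables form an $\varepsilon'$-schedule with the same sets $F^k$. This is a linear program with optimum at most $\varepsilon$.

The length of this program is bounded by a polynomial in the input size that does not depend on $\varepsilon$, the selections, or the sets $F^k$. Hence its optimum is either $0$ or at least $2^{-Q}$, where $Q$ is a fixed polynomial in the input size. If we start with $\varepsilon<2^{-Q}$, the optimum is $0$. Solving the program gives a schedule, and so an equilibrium.

The last assertion of the theorem follows from Lemma 3.2(ii). ■

For nonlinear delays, equilibria can be irrational, and (b) only says that the equilibrium conditions nearly hold. If the delays grow with the load, the output is also close to the true equilibrium.

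**Proposition 3.5** *In the setting of Theorem 3.1(b), suppose also that*
$$T_e(t,x'\mid h)-T_e(t,x\mid h)\ge(x'-x)/L$$
*for all $e,t,h$ and $x\le x'\le D$. Then all Nash equilibria have the same loads $x^k_e$ and earliest arrival times $\ell^k_v$. These can be computed to within $\varepsilon$ in time polynomial in the input size, $\log L$ and $\log(1/\varepsilon)$.*

PROOF: Let $(x,\ell,F)$ and $(x',\ell',F')$ be $\theta$-solutions of the same one-release problem, with functions of the form (5). We first show that they differ by at most $C\theta$ in every coordinate, where $C=(5mL^2)^n$.

Put $\delta=\ell'-\ell$, so that $\delta_s=0$. Let $0\le a'<a$ be consecutive values of $\delta$. Put $A=\{v:\delta_v\ge a\}$ and $g=a-La'-2\theta$, and suppose that $g>0$.

For an edge $e=(v,w)\in F$ entering $A$,
$$S_e(\ell_v,x'_e)\ge S_e(\ell'_v,x'_e)-La'\ge\ell'_w-\theta-La'\ge S_e(\ell_v,x_e)+g .$$
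Hence $x'_e-x_e\ge g/L$. There is at least one such edge, and every other entering edge has $x'_e\ge0=x_e$.

An edge $e=(v,w)$ leaving $A$ with $x'_e>x_e$ lies in $F'$, so
$$S_e(\ell_v,x'_e)\le S_e(\ell'_v,x'_e)\le\ell'_w+\theta\le S_e(\ell_v,x_e)+a'+2\theta .$$
Hence $x'_e-x_e\le L(a'+2\theta)$.

Both flows have the same net inflow into $A$, so $g\le mL^2(a'+2\theta)$. This also holds when $g\le0$, and it gives $a+\theta\le5mL^2(a'+\theta)$. By iteration and symmetry, $\|\delta\|_\infty\le(5mL^2)^{n-1}\theta$. Any edge with $x'_e>x_e$ lies in $F'$, and therefore satisfies
$$x'_e-x_e\le L\big((L+1)\|\delta\|_\infty+2\theta\big)\le C\theta.$$
The case $x_e>x'_e$ is symmetric.

Now compare a schedule with an $\varepsilon$-schedule, and suppose that their first $k-1$ terms differ by at most $\xi$. By $L$-regularity, both $k$-th terms are $(\varepsilon+2KL\xi)$-solutions for the functions (5) of the exact schedule. By induction, all coordinates differ by at most $(3KLC)^K\varepsilon$.

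Taking $\varepsilon=0$ and using Lemma 3.2(iii) gives uniqueness. The logarithm of $(3KLC)^K$ is polynomial, so Theorem 3.1(b) gives the algorithm. ■

### 3.1 Concrete Entry-Monotone Models

Let $\tau$ be the exit time of the last batch in $h$, with $\tau=-\infty$ for the empty history. Let $f_e,g_e$ be continuous, nonnegative and nondecreasing, with $g_e(0)=0$. Then
$$T_e(t,x\mid h)=\max\{t+f_e(x),\tau\}+g_e(x)$$
obeys FIFO, is entry-monotone, and satisfies the standing assumptions.

The choice $f_e(x)=c_ex$, $g_e=0$ is the first point queue model of [1, Section 3.1]. The choice $f_e=0$, $g_e(x)=x$ gives the bottleneck edges of [1, Section 4]. The choice $f_e=c_e$, $g_e(x)=x/\nu_e$ is a batch version of the fluid queue with transit time $c_e$ and capacity $\nu_e$. With rational parameters, Theorem 3.1(c) applies to any single-source network that mixes these types of links.

## 4 Lower Bounds and an Example with No Equilibrium

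For one release, FIFO suffices for efficient computation in the model of [1]. We now show that this fails for two releases, unless every problem in PPAD can be solved in polynomial time. We then show why a tie rule is needed.

**Hardness without Entry-Monotonicity** Write $[u]=\min\{1,\max\{0,u\}\}$. Given a rational $N\times N$ matrix $A=(a_{ij})$ and a rational vector $q$, consider the problem of finding $y$ with
$$y_i=[(Ay)_i+q_i]\qquad(i=1,\dots,N).\tag{6}$$
Finding a Nash equilibrium of a polymatrix game with two actions per player is PPAD-hard [17]. Let $y_i$ be the probability that player $i$ takes its first action, and let $\pi_i(y)$ be the advantage of that action, which is affine in $y$. The equilibria are the solutions of $y_i=[y_i+\pi_i(y)]$. So (6) is PPAD-hard.

**Theorem 4.1** *Finding an exact Nash equilibrium for piecewise linear FIFO delays is PPAD-hard, even with one source, one sink and two release times. This holds for delays that, as in [1], are invariant under time shifts and nondecreasing in all amounts in the history.*

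PROOF: With $\tau$ as in Section 3.1, every edge will have the form
$$T_e(t,x\mid h)=\max\{t,\tau\}+c_ex+\min\{x,\ \psi_e(\max\{\tau-t,0\})\},$$
where $c_e>0$ and $\psi_e\ge0$ is piecewise linear and 1-Lipschitz, with $\psi_e(0)=0$. Such functions satisfy the standing assumptions and FIFO, and are invariant under time shifts. They are strictly increasing in $x$ and nondecreasing in $\tau$, hence nondecreasing in all earlier amounts. By Lemma 3.2(iii), every equilibrium gives a schedule.

Add an index $0$ to the instance of (6). Put $q_0=0$, $a_{i0}=0$ for all $i$, and $a_{0j}=-\sum_{i\ge1}a_{ij}$. All columns now sum to zero. Define
$$\mu=\frac1{8(1+\max|a_{ij}|)},\qquad D_2=2N(N+1),\qquad B=D_2/\mu+1 .$$

The network has a source $s$, nodes $0,\dots,N$, a node $w_{ij}$ for each ordered pair $i\ne j$, and a sink $z$. Its edges are:

- $(s,i)$, with $c_e=1/\mu$ and $\psi_e=0$;
- $(i,w_{ij})$ and $(w_{ij},z)$, with $c_e=1$ and $\psi_e=0$;
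- $(j,w_{ij})$, with $c_e=1$ and $\psi_e(u)=\min\{u,\ \tfrac14+2\mu a_{ij}[B-u-2N/\mu+q_j]\}$.

We release $BD_2$ units at time $0$ and $D_2$ units at time $1$, all bound for $z$.

The first release sees the static latencies $c_ex$. These are strictly increasing, so its equilibrium edge flows are unique [16]. Sending $B$ units on each edge into each $w_{ij}$ equalizes all paths. Thus the first release leaves the three layers of edges at times
$$\tau_0=2NB/\mu,\qquad \tau_1=\tau_0+B,\qquad \tau_2=\tau_1+2B .$$

Consider the second release. Let $\lambda_i$ be its load on $(s,i)$, and define
$$y_i=[(\lambda_i-2N)/\mu+q_i].$$
It reaches node $i$ at time $\tau_0+\lambda_i/\mu\le\tau_1-1$. It can reach every $w_{ij}$ by time $\tau_1+D_2\le\tau_2$. So a load $x$ on an edge into $z$ leaves at time $\tau_2+x$. All $N(N+1)$ of these loads must then be equal, and each is $2$.

Let $p$ and $p'$ be the loads on $(i,w_{ij})$ and $(j,w_{ij})$, so that $p+p'=2$. Their exit times are $\tau_1+p$ and $\tau_1+p'+\min\{p',\phi_{ij}\}$, where
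$$\phi_{ij}=\tfrac14+2\mu a_{ij}y_j,\qquad 0\le\phi_{ij}\le\tfrac12.$$
An unused edge would be strictly faster, so both are used and the exit times agree. Then $p'\ge3/4$, which gives $p=1+\phi_{ij}/2$ and $p'=1-\phi_{ij}/2$.

Summing over the edges out of $i$ and using the zero column sums,
$$\lambda_i=2N+\mu\Big(\sum_{j\ne i}a_{ij}y_j-y_i\sum_{j\ne i}a_{ji}\Big)=2N+\mu(Ay)_i .$$
Hence $(y_1,\dots,y_N)$ solves (6). The construction has polynomial size. ■

**If Ties Merge, Equilibria May Not Exist** When FIFO is not strict, a later release can catch up with an earlier one.

**Proposition 4.2** *If tied batches merge, there is an instance with one source, two release times and entry-monotone piecewise linear FIFO delays that has no Nash equilibrium.*

PROOF: Take a path $s,v,w,z$ and a direct edge $(s,z)$ of constant delay $5/2$. The exit time on $(s,v)$ is $\max\{t+x,\tau\}$. On $(v,w)$ it is $t+x+2H$, where $H$ is the total amount in the history. The edge $(w,z)$ has zero delay. One unit leaves for $w$ at time $0$ and reaches $v$ at time $1$. One unit leaves for $z$ at time $1/2$, and the direct edge gets it there at time $3$.

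Let $y$ be the amount of the second release on the long path. If $y\le1/2$, it merges with the first release at $v$ and arrives at time $2+y<3$. The flow on the direct edge then wants to switch. If $y>1/2$, it enters $(v,w)$ behind the first release and arrives at time $5/2+2y>3$. It then wants to switch to the direct edge. ■

## 5 Conclusion and Extensions

Several release times at one source behave quite differently from several sources. FIFO keeps the releases in order, and entry-monotonicity makes each of them tractable. The proof of Lemma 3.2(i) also shows that our equilibria remain equilibria if players may wait at nodes.

Our running times are polynomial in $K$, so they do not give an efficient algorithm for continuous inflow. They also depend on the lengths of the numbers. We do not know whether the linear models of Section 3.1 admit a strongly polynomial algorithm.

## Appendix

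### A Computing the Integer Labels

**Lemma A.1** *Let $b$ be an integer vector with sum zero and $b_v\ge0$ for $v\ne s$. Let $U\ge-b_s$ and $W$ be positive integers. Let the functions $X_e:\mathbb Z^2\to\{0,\dots,U\}$ be given by an oracle. Suppose that $X_e(p,q)$ is nonincreasing in $p$ and nondecreasing in $q$, equals $0$ for $q\le p$, and equals $U$ for $q\ge p+W$. Then in time polynomial in $n$, $m$, $\log U$ and $\log W$ we can find integer vectors $p,x$ with $p_s=0$, $\partial x=b$ and*
$$X_e(p_v+1,p_w)\le x_e\le X_e(p_v,p_w+1)\qquad\text{for all }e=(v,w).\tag{7}$$

PROOF: We repeatedly solve the problem on a coarse grid and bisect the cells that the answer uses. Progress is measured against $2n$ fixed vectors, which the algorithm does not know.

*Step 1: Balanced vectors.* Let $R$ be the least power of two with $R\ge n(W+2)$, and let $\eta=1/(4mR)$. Extend $X_e$ to $\mathbb R^2$ by bilinear interpolation, and put
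$$Y_e(p,q)=X_e(p,q)+\eta(q-p).$$
This function decreases in $p$ and increases in $q$, at rates between $\eta$ and $U+1$. For $y\in\mathbb R^V$, let $Y(y)$ have the entries $Y_e(y_v,y_w)$, and define $X(y)$ in the same way. Call $y$ *balanced* if $\partial Y(y)=b$.

For each $\rho\in[-1,1]$ there is a balanced vector $y(\rho)$ with $y_s(\rho)=\rho$. Indeed, let $\Lambda$ be the Laplacian of the underlying connected undirected graph. Map $y$ to the unique $y'$ with $y'_s=\rho$ and $\eta\Lambda y'=b-\partial X(y)$. This map is continuous with bounded range, so it has a fixed point by Brouwer's theorem. A fixed point is balanced.

Moreover, $|y_v(\rho)|<R$ for all $v$. Otherwise the sorted coordinates have a gap of at least $W+2$. Let $A$ be the set of nodes above the gap. Edges entering $A$ have $Y_e>U$, and edges leaving $A$ have $Y_e<0$. If $s\notin A$, some edge enters $A$, and the net inflow exceeds $U\ge b(A)$. If $s\in A$, the net inflow is positive while $b(A)\le0$. Both cases contradict balance.

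Next, with $\kappa=(m(U+1)/\eta)^n$, we claim that
$$(\rho'-\rho)/\kappa\ \le\ y_v(\rho')-y_v(\rho)\ \le\ \kappa(\rho'-\rho)\qquad\text{for }\rho<\rho'.\tag{8}$$
Put $\delta=y(\rho')-y(\rho)$. Both vectors give the same net inflow into any set $A$. Hence
$$\sum_e c_e\,\delta_{i(e)}=\sum_e c'_e\,\delta_{o(e)}$$
for some $c_e,c'_e\in[\eta,U+1]$. Here $e$ ranges over the edges crossing the cut, with ends $i(e)\in A$ and $o(e)\notin A$.

Take $A=\{v:\delta_v>0\}$, which contains $s$. If $A\ne V$, the left side is positive and the right side is not. So $\delta>0$. Now sort $\delta_{(1)}\ge\dots\ge\delta_{(n)}$, and let $A$ consist of the first $i$ nodes. We get $\eta\delta_{(i)}\le m(U+1)\delta_{(i+1)}$. Since $\delta_s=\rho'-\rho$, this proves (8).

*Step 2: Feasible boxes.* A *box* gives each node an interval $[\alpha_v,\beta_v]$, where $\alpha_v=-\infty$ is allowed. It is *feasible* if some $x\in\mathbb R^E$ satisfies $\partial x=b$ and
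$$Y_e(\beta_v,\alpha_w)\le x_e\le Y_e(\alpha_v,\beta_w)\qquad\text{for all }e=(v,w).\tag{9}$$
Bounds that involve $-\infty$ are void. We will use the following fact.

(∗) *If a box is feasible, $y$ is balanced, and $y_v\notin[\alpha_v,\beta_v]$ for every $v$, then either $y>\beta$ in all coordinates or $y<\alpha$ in all coordinates.*

Otherwise $A=\{v:y_v>\beta_v\}$ is a nonempty proper subset, and $y_v<\alpha_v$ outside it. By (9), $Y(y)$ is larger than $x$ on the edges entering $A$, and smaller on the edges leaving $A$. But both have net inflow $b(A)$, a contradiction.

*Step 3: Sweeping a grid.* Suppose that each node has a finite nonempty set $P_v$ of grid points. Its *cells* are $(-\infty,\min P_v]$ and the closed intervals between consecutive points. We find a feasible box in which one node $u$ has the interval $\{\max P_u\}$ and every other node has a cell. The procedure is an ascending one, in the spirit of algorithms for stable allocations [3].

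Start with the lowest cell at every node, and let $x$ route $b$ along a tree rooted at $s$. All bounds in (9) are void. Repeat the following.

1. Put $x^0=Y(\beta)$, which satisfies the bounds (9). For $e=(v,w)$, draw an arc from $v$ to $w$ if $x_e<x^0_e$, and from $w$ to $v$ if $x_e>x^0_e$.
2. While these arcs contain a directed cycle, push flow around it, moving $x$ towards $x^0$, until one of its arcs disappears. This preserves (9) and $\partial x=b$, and happens at most $m$ times.
3. Choose a node $u$ with no entering arc. Then $x_e\ge x^0_e$ on edges into $u$, and $x_e\le x^0_e$ on edges out of $u$. So setting $\alpha_u:=\beta_u$ preserves (9).
4. If $\beta_u=\max P_u$, stop. Otherwise raise $\beta_u$ to the next grid point, which only loosens (9).

The sweep stops after at most $\sum_v|P_v|$ repetitions.

*Step 4: Refining the grid.* Start with $P_s=\{0\}$, and $P_v=\{-R,0,R\}$ for $v\ne s$. In each *round*, run a new sweep. If it stops at $u=s$ and all intervals have length at most $1$, terminate. Otherwise, for every node whose interval is a bounded cell, add the midpoint of that cell to its grid.

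To count the rounds, let $y^j=y(j/(2n\kappa))$ for $j=\pm1,\dots,\pm n$. By (8), any two of these vectors differ in every coordinate by at least $\lambda=1/(2n\kappa^2)$ and at most $1$.

Call a round *useful* if the interval of some $v\ne s$ has length at least $\lambda$ and contains some $y^j_v$. Since $|y^j_v|<R$, this interval is a bounded dyadic cell. It is bisected unless we terminate, so it never occurs again. A point lies in at most two dyadic cells of each length. So there are at most $4n^2(1+\log_2(R/\lambda))$ useful rounds.

In a round that is not useful, each of the $n-1$ intervals with $v\ne s$ contains at most one of the numbers $y^j_v$. Thus some $y^j$ with $j>0$ avoids all of them. It also lies above the interval of $s$, so (∗) gives $y^j>\beta$. Hence no $\beta_v$ equals $R$. The sweep must have stopped at $s$, and the interval of $s$ is $\{0\}$.

In the same way, some $y^{j'}$ with $j'<0$ now avoids all the intervals, and (∗) gives $y^{j'}<\alpha$. All intervals therefore have length at most $1$, and we terminate.

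The number of rounds is thus $J=O(n^3\log(2mnUW))$, and each grid has at most $J+3$ points. All grid points are multiples of $2^{-J}$. All flow values are multiples of $\eta4^{-J}$, with absolute value at most $U+1$. So the running time is polynomial.

*Step 5: Rounding.* Each final interval lies in $[p_v,p_v+1]$ for an integer $p_v$, and we take $p_s=0$. By (9), the final flow satisfies (7) up to an error of $2R\eta=1/(2m)$ on each edge. So every set $A$ satisfies
$$b(A)\le\sum_{(v,w)=e\text{ entering }A}X_e(p_v,p_w+1)-\sum_{(v,w)=e\text{ leaving }A}X_e(p_v+1,p_w)+\tfrac12 .$$
All other terms are integers, so the $\tfrac12$ can be dropped. By Hoffman's circulation theorem [12], these cut inequalities imply that an integer flow with $\partial x=b$ satisfies (7). One maximum flow computation finds it. ■
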